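# On the Tightness of the Sum-Rate Outer Bound for the State-Dependent Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the outer bound of Ghasemi-Goojani and Behroozi is the sum capacity of the two-user additive state-dependent Gaussian interference channel (ASD-GIC). Each transmitter knows one of two independent Gaussian states non-causally, the state variances tend to infinity, and the cross gains satisfy $a_{12}>N_1/N_2$ and $a_{21}>N_2/N_1$, where $N_i$ are the noise variances. The answer depends on whether $\lambda=\sqrt{a_{12}a_{21}}$ is rational. For irrational $\lambda$ and every signal-to-noise ratio (SNR), the bound is attained if and only if one of the two known power imbalance conditions holds. For $\lambda=p/q$ with $\log p$ smaller than the bound, a weaker condition is necessary and sufficient. Hence the limiting sum capacity is discontinuous in the gains at finite SNR. For the symmetric model with cross gain $a=p/q$ and $\mathrm{SNR}>pq$, the gap to the bound is at most $\frac12\log(1+1/(a\,\mathrm{SNR}))$.

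## I. Introduction

The capacity region of the two-user Gaussian interference channel (IC) is known under strong interference [2], [3], [4], and to within one bit in general [5]. Following Costa [6], several authors have added states that are known to both transmitters [7], [8], [9].

When each transmitter knows only its own state, lattice strategies [10] are the main tool. Philosof, Zamir, Erez and Khisti [11] used them to find the capacity of the doubly dirty multiple-access channel (MAC) with imbalanced powers, and Wang [12] obtained a bounded gap for any number of users. Ghasemi-Goojani and Behroozi [1] studied the corresponding IC. For strong interference and unbounded state variances, they gave the outer bound

$$R_1+R_2\le \min\left\{C\!\left(\frac{a_{12}P_2}{N_1}\right),\,C\!\left(\frac{a_{21}P_1}{N_2}\right)\right\},\qquad C(x)=\tfrac12\log(1+x).\tag{1}$$

Their capacity result [1, Theorem 3] assumes the two imbalance conditions

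$$N_1\le\sqrt{a_{12}P_1P_2}-a_{12}P_2,\qquad N_2\le\sqrt{a_{21}P_1P_2}-a_{21}P_1.\tag{2}$$

Together these force $a_{12}a_{21}<1$, which strong interference excludes. However, either one alone makes (1) the sum capacity, with one user serving as a helper [11].

In this work, we study how far these conditions can be weakened when the interference is strictly strong. If $\lambda=\sqrt{a_{12}a_{21}}$ is irrational, no coding scheme can weaken them: (1) is attained only if one of them holds. Suppose instead that $\lambda=p/q$, with $\log p$ smaller than the right side of (1). Label the users so that the first term in (1) is the minimum. Then (1) is attained if and only if

$$\frac{a_{21}P_1}{N_2}\ \ge\ \left(1+\frac{a_{12}P_2}{N_1}\right)\left(1+\frac{N_1^2}{a_{12}^2P_2N_2}\right).\tag{3}$$

This only asks that one interference-to-noise ratio exceed the other by a small margin.

Sensitivity to rational gains was found by Etkin and Ordentlich [13] in the degrees of freedom of ICs with at least three users, where rational gains are harmful. Here it occurs with two users at finite SNR, and rational gains help. Our converse uses the entropy calculus of sums [14], [15], together with the idea of Polyanskiy and Wu [16] of replacing a nearly Gaussian vector by a Gaussian one through a transport inequality. Our encoders are those of [10], [11], applied to a different arrangement of lattices.

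Section II describes the model, and Section III proves the converse. Section IV gives the coding scheme and the capacity results. Section V lists what remains open.

## II. Channel Model

### A. Notations and Channel Model

Vectors have length $n$, and logarithms are to base 2. We write $\|A\|^2=\frac1n\mathbb E\sum_jA_j^2$. All differential entropies $h$ are divided by $n$. The symbol $G_t$ denotes a vector of i.i.d. $\mathcal N(0,t)$ entries. Fractions $p/q$ are in lowest terms.

The ASD-GIC is

$$\begin{aligned}Y_1&=X_1+S_1+\sqrt{a_{12}}\,(X_2+S_2)+Z_1,\\ Y_2&=\sqrt{a_{21}}\,(X_1+S_1)+X_2+S_2+Z_2.\end{aligned}$$

The states $S_i$ and noises $Z_i$ are independent i.i.d. Gaussian vectors with variances $Q_i$ and $N_i$. The messages $W_i$ are independent and uniform, with rates $R_i$. The input $X_i$ is a function of $(W_i,S_i)$ with $\|X_i\|^2\le P_i$. This is the state knowledge used in the encoders and the converse of [1], although its abstract mentions both states at both transmitters. Receiver $i$ must decode only $W_i$, with vanishing average error probability.

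Let $C_{\rm sum}$ be the upper limit of the sum capacity as $\min(Q_1,Q_2)\to\infty$. Thus the block length tends to infinity first. All our achievability results hold for every $Q_1,Q_2$.

### B. Normalization

Put

$$\lambda=\sqrt{a_{12}a_{21}},\qquad \nu=\frac{a_{12}N_2}{N_1},\qquad d=\frac{P_1}{N_1},\qquad c=\frac{a_{12}P_2}{N_1}.$$

After scaling, the channel becomes

$$Y_1=U+V+G_1,\qquad Y_2=\lambda U+V+G_\nu,\tag{4}$$

where $U=X_U+S_U$, $V=X_V+S_V$, $\|X_U\|^2\le d$ and $\|X_V\|^2\le c$. We assume strong interference throughout, which means $1\le\nu\le\lambda^2$. The two terms of (1) are $C(c)$ and $C(\lambda^2d/\nu)$. By symmetry, it suffices to decide when $C_{\rm sum}=C(c)$. Define

$$d_{\rm irr}=(1+c)\left(1+\frac1c\right),\qquad d_{\rm rat}=\frac{1+c}{\lambda^2}\left(\nu+\frac1c\right).\tag{5}$$

The first condition in (2) is $d\ge d_{\rm irr}$, and (3) is $d\ge d_{\rm rat}$.

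## III. Outer Bound

**Theorem 1.** *Fix $c,d>0$ and $\nu>1$, and regard $C_{\rm sum}$ as a function of $\lambda\ge\sqrt\nu$.*

*(a) If $d<d_{\rm rat}$, then $C_{\rm sum}(\lambda)<C(c)$.*

*(b) If $d<d_{\rm irr}$, then $C_{\rm sum}(\lambda)<C(c)$ for every irrational $\lambda$. Moreover, for every $\lambda$, rational or not,*
$$\limsup_{\lambda'\to\lambda,\ \lambda'\ne\lambda}C_{\rm sum}(\lambda')<C(c).$$

### A. Entropy of Sums

A *signal* $A$ is a random vector of finite power together with side information $\Theta_A$. We write $h(A)$ for its entropy given $\Theta_A$. Unless stated otherwise, the terms of a sum are independent and their side information is pooled. A signal is *noisy* if some $G_t$ with $t>0$ is one of its summands. For noisy $A$, put

$$I_A(F)=h(A+F)-h(A)=\tfrac1nI(F;A+F\mid\Theta_A,\Theta_F).$$

Data processing and the definition give

$$0\le I_{A+B}(F)\le I_A(F),\qquad I_A(F+F')=I_A(F)+I_{A+F}(F').$$

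In particular, $I_A$ is subadditive, and $I_A(F)\le C(\|F\|^2/t)$ if $G_t$ is a summand of $A$. Enlarging $\Theta_F$ can only decrease $I_A(F)$, and enlarging $\Theta_A$ can only increase it.

For dependent terms we use a form of Ruzsa's triangle inequality [14], [15].

**Lemma 2.** *Let $F,F'$ be arbitrarily dependent, with common side information, and let $A,B$ be noisy.*

*(i) $I_A(F-F')\le I_A(F)+I_A(B)+I_B(F')$.*

*(ii) If $G_1$ is a summand of $A$, then $h(A+F)-h(A+F')\to0$ as $\|F-F'\|\to0$, uniformly in $n$ and in the signals.*

*Proof:* Given all side information,
$$h(A+F+B)\ge h(A+F-F'\mid F'+B)\ge h(A+F-F')-I_B(F').$$
The last step holds because $(A+F-F')\to F'\to F'+B$ is a Markov chain. Subadditivity now gives (i).

Apply (i) to the pair $(F,F-F')$, with $B=G_s$ and $s=\|F-F'\|$. This gives $I_A(F')\le I_A(F)+2C(s)$, and (ii) follows by symmetry. ∎

### B. Codes That Meet the Bound

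Suppose that one of the strict inequalities in Theorem 1 fails. Then $\liminf_kC_{\rm sum}(\lambda_k)\ge C(c)$ for a sequence $\lambda_k\to\lambda$, with either $\lambda_k=\lambda$ for all $k$ or $\lambda_k\neq\lambda$ for all $k$. Put $T=k$ in the first case and $T=(\lambda_k-\lambda)^{-2}$ in the second.

For each $k$, choose state variances and a code so that $n\to\infty$, the error probability vanishes, $R_1+R_2\to C(c)$, and $T=o(Q)$. Here $Q$ is the smaller of the variances of $S_U$ and $S_V$. The symbols $\approx$ and $\lesssim$ mean $=$ and $\le$ up to an additive term that vanishes as $k\to\infty$. A signal is *small* if its power is $o(Q)$.

The signals $U,V$ carry no side information. Let $U_0,V_0$ be the same vectors with side information $W_1,W_2$, respectively. As in [11], expanding $I(S_V;V+G_t\mid W_2)$ in two ways gives

$$h(V_0+G_t)=h(S_V)+h(G_t)-h(X_V+G_t\mid V+G_t,W_2)\ge h(S_V)-C(c/t).\tag{6}$$

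Together with the maximum entropy bound, this gives $h(V_0+G_T+F)\approx h(S_V)$ for every small $F$. The analogous statements hold for $U_0$.

Define the *deficit* of a noisy signal by $D(A)=I_A(G_T)$. Since $I_A(F)+D(A+F)=D(A)+I_{A+G_T}(F)$, we have

$$0\le D(A+F)\le D(A)\le I_A(F)+D(A+F).\tag{7}$$

The last inequality holds with $\approx$ if $F$ is small and $A$ has $U_0$, $V_0$ or $V$ as a summand. For fixed $t>0$, (6) gives

$$D(V_0+G_t)\lesssim C(c/t),\qquad D(U_0+G_t)\lesssim C(d/t).\tag{8}$$

Also $\frac1nI(W_2;V+G_T)\le C(c/T)\to0$. Hence, for noisy $A$,

$$D(V_0+A)-D(V+A)\approx\tfrac1nI(W_2;V+A\mid\Theta_A),\tag{9}$$

and likewise for $U$ and $W_1$.

For $1\le t\le\nu$, the output $Y_2$ can be simulated from $V+G_t$. Fano's inequality and (9) therefore give

$$R_2\lesssim D(\lambda_kU+V_0+G_\nu),\qquad R_2\approx D(V_0+G_t)-D(V+G_t).\tag{10}$$

Using Fano's inequality at receiver 1, and then (7), (10) and (8), we obtain

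$$R_1\lesssim D(U_0+V+G_1)\le D(V+G_1)\approx D(V_0+G_1)-R_2\lesssim C(c)-R_2.\tag{11}$$

This chain, which needs only $\nu\ge1$, recovers the bound $C_{\rm sum}\le C(c)$. For our codes, every step in it holds with $\approx$. Finally, for fixed $0<t\le\nu-1$, (8) and (10) give

$$D(V+G_{1+t})\lesssim C\!\left(\frac c{1+t}\right)-R_2\approx R_1-C\!\left(\frac{ct}{1+c+t}\right).\tag{12}$$

The next lemma says that transmitter 2 must produce the self-noise of Costa's scheme. It is proved in Appendix 1.

**Lemma 3.** *There are vectors $K$ and $G_{1/c}$, jointly distributed with $(V,W_2)$, such that $G_{1/c}$ is independent of $(K,W_2)$ and $\|V-K-G_{1/c}\|\to0$.*

By Lemma 2(ii), we may replace $V$ by $K+G_{1/c}$ in any entropy that has the summand $G_1$, whether or not $W_2$ is given. Put $\rho=1+1/c$.

**Lemma 4.** *Let $H$ be a signal with $I_{V+G_1}(H)\to0$, and put $F=U_0+H$. Then $D(F+G_\rho)\gtrsim R_1$, and for fixed $0<\tau\le\rho$,*
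$$D(F+G_\tau)\approx D(F+G_\rho)+\tfrac12\log(\rho/\tau).$$

*Proof:* By (7) and (11), $D(F+V+G_1)\gtrsim R_1$. Hence
$$D(F+G_\rho)\ge D(F+K+G_\rho)\approx D(F+V+G_1)\gtrsim R_1 .$$
Similarly, for fixed $0<t\le\nu-1$,
$$I_{F+G_\rho}(G_t)\gtrsim I_{F+V+G_1}(G_t)\ge D(F+V+G_1)-D(V+G_{1+t})\gtrsim C\!\left(\frac{ct}{1+c+t}\right),$$
where the last two steps use (7) and (12).

The function $\varphi(x)=I_{G_{1/x}}(F)$ is the mutual information of a Gaussian channel at SNR $x$. It is therefore nondecreasing and concave [17]. We have shown that
$$\varphi\!\left(\frac1\rho\right)-\varphi\!\left(\frac1{\rho+t}\right)=C\!\left(\frac{ct}{1+c}\right)-I_{F+G_\rho}(G_t)\lesssim O(t^2).$$
By concavity, $\varphi(1/\tau)-\varphi(1/\rho)\lesssim O(t)$. Since $t$ is arbitrarily small, this difference vanishes. Thus $I_{F+G_\tau}(G_{\rho-\tau})\approx\frac12\log(\rho/\tau)$, and the equality case of (7) completes the proof. ∎

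### C. Proof of Theorem 1(a)

Put $\tau_0=(\nu+1/c)/\lambda^2$, so that $\tau_0\le\rho$. Using $\lambda\ge1$, Lemma 3 and (10) in turn,
$$D(U+G_{\tau_0})\ge D(\lambda U+G_{\nu+1/c})\gtrsim D(\lambda U+V_0+G_\nu)\gtrsim R_2 .$$
By (9), data processing and Lemma 3,
$$D(U_0+G_{\tau_0})-D(U+G_{\tau_0})\gtrsim\tfrac1nI(W_1;U+K+G_\rho)\approx\tfrac1nI(W_1;Y_1)\approx R_1.$$
Add these bounds, and apply (8) and Lemma 4 with $H=0$. For every $0<\tau<\tau_0$, we get
$$C(d/\tau)\ge C(c)+\tfrac12\log(\tau_0/\tau).$$
That is, $d+\tau\ge d_{\rm rat}$. Letting $\tau\to0$ contradicts $d<d_{\rm rat}$. ∎

### D. Proof of Theorem 1(b)

We extract from $U$ a signal $L$ that acts as an approximate period of $V_0+G_1$. Once many copies of $L$ are added to $U$, both $L$ and $\lambda_kL$ are periods at receiver 2, and together they remove its entire deficit. It follows that $U_0$ must carry a deficit $R_2$ in addition to the one found in Lemma 4. Below, $O(\cdot)$ hides constants that depend only on $d,\nu,\lambda$.

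*Step 1: Construction of $L$.* Split $S_U=S'+S''$ into independent i.i.d. Gaussian vectors, where $S'$ has variance $T$. Let $\hat U=X_U+S'$, with side information $(W_1,S'')$. Up to a known translation, this is $U_0$ with more side information. It is small, so (7) and (11) give
$$I_{V+G_1}(\hat U)\approx D(V+G_1)-D(\hat U+V+G_1)\le D(V+G_1)-D(U_0+V+G_1)\approx0 .$$

Let $B=\lambda_k\hat U'+G_{\nu-1}$, where $\hat U'$ is an independent copy of $\hat U$. Define $L$ to be the vector $\hat U$ with side information
$$\Theta_L=(\Theta_{\hat U},\ \Theta_{\hat U'},\ \hat U-B).$$
Given $\Theta_L$, the vector $L$ is a known translate of $B$. Thus an output of receiver 2 can be formed from $V+G_1+L$ and $\Theta_L$. By Fano's inequality,
$$h(V+G_1+L)-h(V_0+G_1+L)\approx R_2\approx h(V+G_1)-h(V_0+G_1).$$
Consequently,

$$I_{V_0+G_1}(L)\approx I_{V+G_1}(L)\le I_{V+G_1}(\hat U)\approx0.\tag{13}$$

The argument for (6) gives $h(\hat U+G_t)\ge\frac12\log(2\pi eT)-C(d/t)$. Since $\nu>1$, both $h(\hat U+G_1)$ and $h(B)$ are at least $\frac12\log T-O(1)$. Revealing $\hat U-B$ lowers the first of these by at most $h(\hat U-B)-h(B)=O(1)$. Therefore

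$$h(L+G_1)\ge\tfrac12\log T-O(1),\qquad \|L\|^2=O(T).\tag{14}$$

Let $L^{(m)}$ be a sum of $m$ independent copies of $L$, and let $0<s\le1$. The numbers $I_{L^{(j)}+G_s}(L)$ are nonincreasing in $j$. Their sum over $1\le j\le m$ is $h(L^{(m+1)}+G_s)-h(L+G_s)$. By (14),

$$I_{L^{(m)}+G_s}(L)\le\frac{\log(m+1)+\frac12\log(1/s)+O(1)}{m}.\tag{15}$$

*Step 2: A group of periods.* Let $H=L^{(m_k)}$, where $m_k\to\infty$ so slowly that $H$ is small and $m_kI_{V+G_1}(L)\to0$. Then Lemma 4 applies to $H$. Put
$$A=\lambda_k(U_0+H)+V_0+G_\nu .$$
Call a bounded real sequence $\beta=\beta_k$ a *period* if $I_A(\beta L)\to0$. By (13), $1$ is a period. By (15), so is $\lambda_k$, because $I_A(\lambda_kL)\le I_{H+G_{\nu/\lambda_k^2}}(L)$.

The difference of two periods $\beta,\beta'$ is a period. To see this, we may ignore the indices with $\beta'_k=0$. Apply Lemma 2(i) to the multiples $\beta L,\beta'L$ of a single copy of $L$, with auxiliary signal $\beta'(L^{(m)}+G_s)$:
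$$I_A((\beta-\beta')L)\le I_A(\beta L)+mI_A(\beta'L)+C(\beta'^2s)+I_{L^{(m)}+G_s}(L).$$
Let $k\to\infty$, then $m\to\infty$ using (15), and then $s\to0$. The right side vanishes. Hence

$$q\lambda_k-p\ \text{ is a period for all fixed integers }p,q.\tag{16}$$

*Step 3: $D(A)\to0$.* Fix integers $M\ge2$ and $r\ge1$. There are fixed integers $p,q$ for which $\varepsilon=q\lambda_k-p$ satisfies
$$T^{-1/2}\le|\varepsilon|\le M^{-r}\quad\text{for all large }k.$$
For irrational $\lambda$, this follows from Dirichlet's approximation theorem and $T\to\infty$. For rational $\lambda$, we are in the case $\lambda_k\ne\lambda$, and we take $p/q=\lambda$ and use the definition of $T$. This is the only use of the arithmetic hypothesis.

For $1\le j\le r$, the sequence $\beta=M^j\varepsilon$ is a period by (16). Using (7) and (8),
$$\begin{aligned}D(A)&\lesssim D(V_0+G_1+\beta L)\\&\le I_{\beta L+G_1}(G_{M^2-1})+D(V_0+G_{M^2})\\&\lesssim h(L+G_{M^2/\beta^2})-h(L+G_{1/\beta^2})+C(c/M^2).\end{aligned}$$
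Over $j=1,\dots,r$, the entropy differences telescope. Their sum is at most $h(L+G_T)-h(L+G_1)$, which is $O(1)$ by (14). Thus $D(A)\lesssim O(1/r)+C(c/M^2)$. Since $M$ and $r$ are arbitrary, $D(A)\to0$.

*Step 4: The power of user 1.* Fix $0<\tau<\nu/\lambda^2$. By (10), (7) and Step 3,
$$R_2\lesssim D(\lambda_kU_0+V_0+G_\nu)\le I_{\lambda_kU_0+V_0+G_\nu}(\lambda_kH)+D(A)\lesssim I_{U_0+G_\tau}(H).$$
Since $H$ is small, (8), (7) and Lemma 4 give
$$\begin{aligned}C(d/\tau)\gtrsim D(U_0+G_\tau)&\approx I_{U_0+G_\tau}(H)+D(U_0+H+G_\tau)\\&\gtrsim R_2+R_1+\tfrac12\log(\rho/\tau).\end{aligned}$$
Hence $d+\tau\ge(1+c)\rho=d_{\rm irr}$. Letting $\tau\to0$ contradicts $d<d_{\rm irr}$. ∎

## IV. Achievable Rate-Regions

### A. Lattice Definitions

For a lattice $\Lambda\subset\mathbb R^n$, let $\operatorname{Vol}(\Lambda)$ be the volume of its Voronoi region, and put $v(\Lambda)=\operatorname{Vol}(\Lambda)^{2/n}/(2\pi e)$. A *Siegel lattice* is a random lattice of fixed volume whose law is invariant under $SL_n(\mathbb R)$. Siegel's theorem [18] states that, for $n\ge2$ and measurable $f\ge0$,

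$$\mathbb E\sum_{x\in\Lambda\setminus\{0\}}f(x)=\frac1{\operatorname{Vol}(\Lambda)}\int f .\tag{17}$$

Receiver $i$ will work modulo a lattice $\Lambda_i$. Transmitter 2 uses points of $\Lambda_1$, and transmitter 1 uses points of $\lambda^{-1}\Lambda_2$, so that each vanishes at the unintended receiver. The decoding lattices $\Phi_i$ and shaping lattices $\Omega_i$ are
$$\Phi_1=\Lambda_1+\lambda^{-1}\Lambda_2,\quad \Phi_2=\Lambda_1+\Lambda_2,\quad \Omega_1=\Lambda_1\cap\lambda^{-1}\Lambda_2,\quad \Omega_2=\Lambda_1\cap\Lambda_2 .$$
The following lemma is proved in Appendix 2.

**Lemma 5.** *Let $\lambda=p/q$ and $0<v_1\le v_2\le\lambda^2v_1$. Put $\theta=\frac12\log(v_2/v_1)$ and $R=R_1+R_2$, and suppose that*

$$R_1\ge\theta,\qquad R_2\ge\log\lambda-\theta,\qquad R\ge\log p.\tag{18}$$

*Then there are random $\Lambda_1,\Lambda_2$ such that $\Phi_1,\Phi_2,\Omega_1,\Omega_2$ are Siegel lattices, the indices $[\Phi_i:\Lambda_i]$ are deterministic, and, as $n\to\infty$,*
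$$\tfrac1n\log[\Phi_i:\Lambda_i]\to R_i,\quad v(\Phi_i)\to v_i,\quad v(\Omega_1)\to2^{2R}v_2/\lambda^2,\quad v(\Omega_2)\to2^{2R}v_1 .$$

### B. Lattice Alignment

**Proposition 6.** *Under the hypotheses of Lemma 5, let $0<\alpha\le1$ and $\sigma^2=(1-\alpha)^22^{2R}v_1$. Then $(R_1,R_2)$ is achievable if*

$$2^{2R}v_2<\lambda^2d,\qquad \alpha^22^{2R}v_1<c,\qquad 1+\sigma^2<v_1,\qquad \nu+\sigma^2<v_2 .\tag{19}$$

*Proof:* Identify the message sets with
$$\lambda^{-1}\Lambda_2/\Omega_1\cong\Phi_1/\Lambda_1,\qquad \Lambda_1/\Omega_2\cong\Phi_2/\Lambda_2 .$$
Given the lattices, let the dithers $\Delta_i$ be independent and uniform on the Voronoi regions of $\Omega_i$. Encoder 1 finds the point $\ell_1$ of its message coset nearest to $S_U+\Delta_1$. Encoder 2 finds the point $\ell_2$ of its coset nearest to $S_V+\Delta_2$. Put
$$E_1=\ell_1-S_U-\Delta_1,\qquad E_2=\ell_2-S_V-\Delta_2 .$$
Given the lattices, messages and states, $E_i$ is uniform on the Voronoi region of $\Omega_i$.

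Let $\mathcal B_i$ be the centered ball of volume $n\operatorname{Vol}(\Omega_i)$. Its squared radius is $n(v(\Omega_i)+o(1))$. The number of points of a uniform translate of $\Omega_i$ in $\mathcal B_i$ has mean $n$. By (17), its second factorial moment is
$$\frac1{\operatorname{Vol}(\Omega_i)}\,\mathbb E\sum_{x\in\Omega_i\setminus\{0\}}\operatorname{vol}\big(\mathcal B_i\cap(\mathcal B_i+x)\big)=n^2 .$$
Its variance is therefore $n$, and Chebyshev's inequality gives $\Pr\{E_i\notin\mathcal B_i\}\le1/n$.

The encoders send $X_U=E_1$ and $X_V=\alpha E_2$, except that encoder $i$ sends zero if $E_i\notin\mathcal B_i$. By (19), for large $n$ every codeword meets its power constraint. Outside the exceptional events,
$$\begin{aligned}Y_1+\Delta_1+\Delta_2&=(\ell_1+\ell_2)+G_1-(1-\alpha)E_2,\\ Y_2+\lambda\Delta_1+\Delta_2&=(\lambda\ell_1+\ell_2)+G_\nu-(1-\alpha)E_2 .\end{aligned}$$
At receiver $i$, the first term on the right lies in $\Phi_i$, and its class modulo $\Lambda_i$ is $W_i$.

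Choose $w_1\in(1+\sigma^2,v_1)$ and $w_2\in(\nu+\sigma^2,v_2)$. Decoder $i$ looks for a unique point of $\Phi_i$ within distance $\sqrt{nw_i}$ of the left side. The correct point qualifies with probability tending to one.

For wrong points we use an averaging argument, as in [19]. On $\mathcal B_2$, the density of $E_2$ given the lattices is at most $n$ times the uniform density on $\mathcal B_2$, which does not depend on the lattices. Thus, by (17), a wrong point qualifies with probability at most
$$2/n+n\,(w_i/v_i+o(1))^{n/2}\to0 .$$
Fixing good lattices and dithers gives a deterministic code. ∎

### C. Imbalanced ASD-GIC

**Theorem 7.** *Suppose that $1<\nu\le\lambda^2$.*

*(a) If $\lambda$ is irrational, then $C_{\rm sum}=C(c)$ if and only if $d\ge d_{\rm irr}$.*

*(b) If $\lambda=p/q$ and $p^2<1+c$, then $C_{\rm sum}=C(c)$ if and only if $d\ge d_{\rm rat}$.*

*Proof:* Necessity is Theorem 1.

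For sufficiency in (a), we use [11, Theorem 3]. It states that the doubly dirty MAC with unit noise and powers $c,d$ achieves every pair with $R_1+R_2\le C(\min(c,d))$, provided that $1\le\sqrt{cd}-\min(c,d)$. For $d\ge d_{\rm irr}$, this gives the pair $(C(c),0)$ at receiver 1.

For sufficiency in (b), take a small $\epsilon>0$ and set
$$\alpha=\frac c{1+c},\quad v_1=(1+\epsilon)\left(1+\frac1c\right),\quad v_2=(1+\epsilon)\left(\nu+\frac1c\right),\quad R=C(c)-\log(1+\epsilon).$$
Then $1\le v_2/v_1\le\lambda^2$ and $R\ge\log p\ge\log\lambda$, so $R$ can be split as in (18). Moreover,
$$\frac{2^{2R}v_2}{\lambda^2}=\frac{d_{\rm rat}}{1+\epsilon},\qquad \alpha^22^{2R}v_1=\frac c{1+\epsilon},\qquad \sigma^2=\frac1{c(1+\epsilon)} .$$
Hence (19) holds, and we let $\epsilon\to0$. ∎

### D. Nearly Balanced ASD-GIC

The threshold $d\ge d_{\rm rat}$ fails when the two terms of (1) are equal. The scheme still comes close to the whole capacity region in that case.

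**Theorem 8.** *If $\lambda=p/q$ and $p^2<c\le\lambda^2d/\nu$, then every rate pair with*
$$R_1\le\tfrac12\log d,\qquad R_2\le\tfrac12\log(c/\nu),\qquad R_1+R_2\le\tfrac12\log c$$
*is achievable.*

*Proof:* Use Proposition 6 with $\alpha=1$, $v_1=1+\epsilon$, $v_2=(1+\epsilon)w$ and $R=\frac12\log c-\log(1+\epsilon)$. Condition (19) holds whenever $\nu\le w\le\lambda^2\min(1,d/c)$, and $R\ge\log p$ for small $\epsilon$.

For the smallest $w$, take $R_1=\theta$, so that $R_2\to\frac12\log(c/\nu)$ as $\epsilon\to0$. For the largest $w$, take $R_2=\log\lambda-\theta$, so that $R_1\to\frac12\log\min(c,d)$. These are the two corner points, and time sharing completes the proof. ∎

Replacing each $\frac12\log x$ in Theorem 8 by $C(x)$ gives an outer bound for unbounded state variances, by (1) and the single-user bounds.

### E. Calculating the Gap

In the symmetric model with cross gain $a=p/q\ge1$, we have $\lambda=\nu=a$, $d=\mathrm{SNR}$ and $c=a\,\mathrm{SNR}$. Theorem 8 applies when $\mathrm{SNR}>pq$, and it gives
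$$C(a\,\mathrm{SNR})-C_{\rm sum}\le\tfrac12\log\left(1+\frac1{a\,\mathrm{SNR}}\right).$$
The gap calculation in [1] requires $a\le(1+1/\mathrm{SNR})^2$, which excludes every fixed $a>1$ at high SNR. All entries of Table I lie outside that range.

**Table I.** Upper bound on the sum-rate gap for $a=2$.

| SNR | 3 | 10 | 20 | 100 |
|---|---|---|---|---|
| Gap (bits) | 0.112 | 0.036 | 0.018 | 0.004 |

We end with two consequences of Theorems 1 and 7.

**Corollary 9.** *Suppose that $a_{12}>N_1/N_2$, $a_{21}>N_2/N_1$, and $\sqrt{a_{12}a_{21}}$ is irrational. Then $C_{\rm sum}$ equals the right side of (1) if and only if one of the conditions (2) holds.*

*Proof:* Apply Theorem 7(a) with both labelings of the users. ∎

**Corollary 10.** *Fix $c,d$ and $\nu>1$. Then $C_{\rm sum}$ is discontinuous at every $\lambda=p/q\ge\sqrt\nu$ with $p^2<1+c$ and $d_{\rm rat}\le d<d_{\rm irr}$.*

*Proof:* Combine Theorem 7(b) with the second statement of Theorem 1(b). ∎

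For example, let $N_1=N_2=1$, $P_1=3$, $P_2=2$ and $a_{12}=2$. At $a_{21}=2$ we have $\lambda=2$, $c=4$, $d_{\rm rat}=45/16$ and $d_{\rm irr}=25/4$. Hence $C_{\rm sum}=\frac12\log5$. Yet there is a $\gamma>0$ such that $C_{\rm sum}\le\frac12\log5-\gamma$ for all $a_{21}\ne2$ sufficiently close to 2.

## V. Conclusion

For the ASD-GIC with strictly strong interference and unbounded state variances, we found the exact power threshold for attaining the outer bound of [1] in two cases: all irrational $\lambda$, and rational $\lambda=p/q$ with $p^2<1+c$. For the remaining rationals, we know only that the threshold lies between $d_{\rm rat}$ and $d_{\rm irr}$. Our converse gives no numerical value for the loss below the threshold. In particular, it does not decide whether the loss for a fixed irrational $\lambda$ stays bounded away from zero as the SNR grows.

## Appendix 1

Here we prove Lemma 3. Write $S,X,W$ for $S_V,X_V,W_2$. Put $Z=G_1$, $Y=S+X+Z$, $\alpha=c/(1+c)$ and $v=(1+c)^2/c$. In this appendix all vectors have their actual joint law, and conditioning is shown explicitly.

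By (11), $D(V_0+G_1)\approx C(c)$. Then (6) gives

$$h(S\mid Y,W)=h(X+Z\mid Y,W)\approx\tfrac12\log\big(2\pi e(1+c)\big).\tag{20}$$

Since $\|X+Z\|^2\le1+c$, the maximum entropy bound forces $\|\mathbb E[X+Z\mid Y,W]\|\to0$.

Let $\hat Z=\mathbb E[Z\mid Y,W]$. Then $\|\hat Z\|^2$ is the Fisher information per coordinate of $Y$ given $W$. Fisher information decreases when independent noise is added. Hence de Bruijn's identity [21], with (7) and (8), gives
$$\frac{t\log e}2\,\|\hat Z\|^2\ge I_{V_0+G_1}(G_t)\gtrsim C(c)-C\!\left(\frac c{1+t}\right)$$
for every fixed $t>0$. Letting $t\to0$, we obtain $\|\hat Z\|^2\gtrsim\alpha$.

Put $Z'=Z-X/c$. Then $\|\alpha Z'\|^2\le\alpha$ and $\alpha Z'=Z-(X+Z)/(1+c)$. It follows that $\frac1n\mathbb E\langle\alpha Z',\hat Z\rangle\approx\|\hat Z\|^2$, and so
$$\|\alpha Z'-\hat Z\|^2\lesssim\alpha-\|\hat Z\|^2\lesssim0 .$$
Choose positive $s=s_k\to0$ so slowly that the left side is $o(s)$. With an independent $G_s$, define
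$$K=S+X/\alpha+G_s=Y-Z'+G_s .$$
Then $h(K\mid Y,W)\le\frac12\log(2\pi e(s+o(s)))$, while $h(K\mid S,Y,W)=h(G_s)$. Thus $\frac1nI(K;S\mid Y,W)\to0$, and (20) gives

$$h(S\mid K,W)=h(S\mid K,Y,W)+h(Y\mid K,W)-h(Z)\approx C(c)+h(Y\mid K,W).\tag{21}$$

Let $x=2^{2h(S\mid K,W)}/(2\pi e)$, so that $x\le\|S-K\|^2\lesssim v$. We have

$$V=K+\frac{S-K}{1+c}-\alpha G_s .\tag{22}$$

By Lemma 2(ii), the last term can be dropped when computing $h(Y\mid K,W)$. The conditional entropy power inequality then gives
$$h(Y\mid K,W)\gtrsim\tfrac12\log\left(2\pi e\left(1+\frac x{(1+c)^2}\right)\right).$$
With (21), this yields $x\gtrsim1+c+x/(1+c)$, that is, $x\gtrsim v$.

Therefore the law of $S-K$ given $(K,W)$ has average relative entropy $o(n)$ from $\mathcal N(0,vI)$. Talagrand's inequality [20] states that a law at relative entropy $\delta$ nats from $\mathcal N(0,vI)$ can be coupled to it with mean squared Euclidean distance at most $2v\delta$. Applying it conditionally gives a vector $G_v$, independent of $(K,W)$, with $\|S-K-G_v\|\to0$. Since $G_v/(1+c)$ has variance $1/c$, the lemma follows from (22). ∎

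## Appendix 2

Here we prove Lemma 5. Put $r=\min(R_1,\theta+\log q)$. By (18) and $0\le\theta\le\log\lambda$,
$$0\le r\le\log p,\qquad 0\le r-\theta\le\log q,\qquad r\le R_1,\qquad \log p-r\le R_2 .$$

We first build $\Lambda_1,\Lambda_2$ as products of one-dimensional lattices. Each of the first $n-2$ coordinates uses the first row below, with some $i,j\in\{0,1\}$. The last two coordinates use the other two rows, with positive integers $b_1\equiv b_2\equiv1\pmod{pq}$.

| $\Lambda_1$ | $\Lambda_2$ | $\Phi_1$ | $\Phi_2$ | $[\Phi_1:\Lambda_1]$ | $[\Phi_2:\Lambda_2]$ |
|---|---|---|---|---|---|
| $\mathbb Z$ | $p^{1-i}q^{-j}\mathbb Z$ | $p^{-i}\mathbb Z$ | $q^{-j}\mathbb Z$ | $p^i$ | $p^{1-i}$ |
| $b_1\mathbb Z$ | $p\mathbb Z$ | $\mathbb Z$ | $\mathbb Z$ | $b_1$ | $p$ |
| $\mathbb Z$ | $pb_2\mathbb Z$ | $\mathbb Z$ | $\mathbb Z$ | $1$ | $pb_2$ |

Choose the exponents so that the coordinate averages of $i\log p$ and $j\log q$ tend to $r$ and $r-\theta$. Choose $b_1,b_2$ with
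$$\tfrac1n\log b_1\to R_1-r,\qquad \tfrac1n\log b_2\to R_2-\log p+r .$$
Then $\frac1n\log[\Phi_i:\Lambda_i]\to R_i$ and $v(\Phi_2)/v(\Phi_1)\to2^{2\theta}$. After a common scaling, $v(\Phi_i)\to v_i$.

Put $J=[\Phi_1:\Lambda_1][\Phi_2:\Lambda_2]$. The second isomorphism theorem gives
$$\operatorname{Vol}(\Omega_1)=J\lambda^{-n}\operatorname{Vol}(\Phi_2),\qquad \operatorname{Vol}(\Omega_2)=J\operatorname{Vol}(\Phi_1),$$
and the remaining limits follow.

It remains to randomize. Before scaling, $\Lambda_1$ and $\Lambda_2$ lie between $N\mathbb Z^n$ and $N^{-1}\mathbb Z^n$ for some integer $N$, and only finitely many lattices do so. Their common stabilizer $\Gamma$ in $SL_n(\mathbb Z)$ therefore has finite index. Hence $SL_n(\mathbb R)/\Gamma$ carries an invariant probability measure. Draw $g$ from it and replace $\Lambda_i$ by $g\Lambda_i$. Volumes and indices are unchanged, and each of $g\Phi_1,g\Phi_2,g\Omega_1,g\Omega_2$ has an invariant law. ∎
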